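# Exact Bayes-optimal Learning Curves of Deep Random Networks Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest test error with which a deep, fully connected network with Gaussian weights can be learned, at sample sizes where learning its hidden features pays off. The depth is any fixed number, the activations are Lipschitz, and the hidden layers have width $k$ much larger than the input dimension $d$. For Gaussian inputs, the error drops in a cascade of stages, at $n\asymp kd,\ kd^2,\dots$ samples. We prove an explicit variational formula for the mutual information and the Bayes error throughout each stage below $k^2$, provided $n$ stays away from integer powers of $d$. The proof rests on an equivalence valid for any norm-concentrated input distribution and every $n=o(k^2)$: a network with $L$ hidden layers can be replaced by $L$ independent shallow networks in parallel, plus a Gaussian process.

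## 1 Introduction

How much data does it take to learn a typical deep network? Cui, Krzakala and Zdeborová [1] made the question precise by drawing the target's weights at random and asking for the Bayes-optimal error. They predicted that, when samples, dimension and width are proportional, the target is equivalent to a noisy linear model. Camilli, Tieplova, Bergamin and Barbier [2] proved this.

In that regime the hidden neurons are never learned. Reference [1] ends by asking for a quantitative theory at superlinear sample sizes, where its experiments show networks overtaking kernels. For deep targets, the sharp predictions available once features are learned come from replica calculations [3, 4]. Here we solve the problem rigorously for hidden layers wider than the input.

**Main contributions.**

- We prove an exact formula for the Bayes error at $n\sim\alpha k\binom dr$, for any fixed depth, any Lipschitz activations (including ReLU), and Gaussian inputs with general bounded covariance (Theorem 2). To our knowledge, no exact feature-learning curve had been proved for a fully connected network with several non-linear hidden layers.
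- We construct an equivalent shallow network for all $n=o(k^2)$ and general inputs (Theorem 1). It extends the equivalent model of [1] to the range where that model must be non-linear.
- For odd activations the formula becomes scalar, and shows that specialization proceeds from the first layer to the last (Corollary 3).

### Related works

**Bayes-optimal learning.** Rigorous formulas are known for generalized linear models [5], narrow committee machines [6], and one hidden layer with quadratic activation [7, 8]. The reduction in [2] treats odd smooth activations and isotropic Gaussian inputs, with $n=o(\min(d,k)^{3/2})$. Like [2], we remove layers one at a time, starting from the output.

**Predictions near interpolation.** Barbier et al. [3] study $k\asymp d$ and $n\asymp d^2$ by the replica method. Beyond two hidden layers, they require the first three Hermite coefficients of the activation to vanish. They predict that specialization travels from shallow to deep layers. Nguyen and Barbier [4] give a heuristic cavity derivation for one hidden layer and extend the predictions to structured readouts. For one odd hidden layer and isotropic inputs, equation (5) below has the form they predict.

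**Techniques.** The Gaussian coupling adapts the martingale method of Eldan, Mikulincer and Zhai [9]. Earlier Wasserstein approximations of random networks include [10, 11]. The backward kernels are those of the neural tangent kernel [12]. The use of joint concavity and of a Hamilton–Jacobi comparison is inspired by Chen, Mourrat and Xia [13]. The one-sample increment follows Reeves and Pfister [14], and the conditioning step is a form of pinning [15]. A related decoupling for matrices of slowly growing rank appears in [16].

## 2 Setting

The target is
$$h_0=x/\sqrt d,\qquad h_\ell=\sigma_\ell(W_\ell h_{\ell-1})/\sqrt{k_\ell},\qquad f(x)=\langle a,h_L\rangle .$$
All entries of $W_1,\dots,W_L,a$ are independent standard Gaussians. The depth $L$ is fixed, $k\to\infty$, and $k_\ell/k\to\gamma_\ell\in(0,\infty)$. Each $\sigma_\ell$ is Lipschitz, with $\mathbb E\sigma_\ell(Z)^2=1$ for standard Gaussian $Z$. Other weight variances can be absorbed by rescaling.

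We observe i.i.d. inputs $X=(x_\mu)_{\mu\le n}$ and labels $y_\mu=f(x_\mu)+\sqrt\Delta Z_\mu$, with $\Delta>0$ fixed. For a fresh input $x$, put
$$I_n(f)=I(f;y\mid X),\qquad \epsilon_n(f)=\mathbb E\big(f(x)-\mathbb E[f(x)\mid X,y,x]\big)^2 .$$
The Bayes-optimal MSE of [1] is $\epsilon_n+\Delta$.

Let $\kappa_\ell(t)=\mathbb E\sigma_\ell(Z)\sigma_\ell(Z')$, where $Z,Z'$ have correlation $t$. This power series has nonnegative coefficients, and $\kappa_\ell'(1)<\infty$. Define the forward and backward series
$$K_0=t,\quad K_\ell=\kappa_\ell(K_{\ell-1}),\qquad B_L=1,\quad B_{\ell-1}=B_\ell\,\kappa_\ell'(K_{\ell-1}).$$
Their coefficients of $t^s$ are $K_{\ell,s}$ and $B_{\ell,s}$. We also view them as kernels, with $t$ the cosine between two inputs. Products of kernels are pointwise, and $\preceq$ is the positive semidefinite (PSD) order.

## 3 Bayes-optimal Error

### 3.1 The equivalent shallow network

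A *truncation* is a family of PSD kernels $\tilde K_0,\dots,\tilde K_{L-1},\tilde B_1,\dots,\tilde B_L$ of rank at most $R$, with $\tilde B_L=1$, together with a number $\eta$, such that:

1. $R^2=o(n)$, $R\eta\to0$ and $\eta=o(k/n)$.
2. $\tilde K_\ell\preceq K_\ell$, and $\mathbb E(K_\ell-\tilde K_\ell)(x,x')^2\le\eta$ for independent inputs $x,x'$.
3. For $\ell\ge2$, $\tilde B_{\ell-1}\preceq\tilde B_\ell\kappa_\ell'(\tilde K_{\ell-1})$. Moreover $\tilde B_\ell\kappa_\ell'(K_{\ell-1})-\tilde B_{\ell-1}=S_\ell+S_\ell'$, where both kernels are PSD, $\mathbb ES_\ell(x,x')^2\le\eta$ and $\sup_xS_\ell'(x,x)\to0$.

Set $\tilde B_0=0$ and
$$\Gamma_\ell=\tilde B_\ell\big(K_\ell-\kappa_\ell(\tilde K_{\ell-1})\big)-\tilde B_{\ell-1}\big(K_{\ell-1}-\tilde K_{\ell-1}\big).$$
This kernel is PSD, because the binomial expansion gives $\kappa(K)-\kappa(\tilde K)\succeq\kappa'(\tilde K)(K-\tilde K)$. Let $u_{\ell i},\beta_{\ell i},\zeta_\ell$ be independent centered Gaussian processes with kernels $\tilde K_{\ell-1},\tilde B_\ell,\Gamma_\ell$. Define
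$$f^{\rm eq}=\sum_{\ell=1}^L(f_\ell+\zeta_\ell),\qquad f_\ell(x)=\frac1{\sqrt{k_\ell}}\sum_{i=1}^{k_\ell}\beta_{\ell i}(x)\,\mathbb E_Z\sigma_\ell\Big(u_{\ell i}(x)+\sqrt{1-\tilde K_{\ell-1}(x,x)}\,Z\Big).\tag1$$
Each neuron keeps the low-dimensional parts of its pre-activation and of its back-propagated signal.

**Theorem 1.** *Let $n\to\infty$ with $n=o(k^2)$. Let the inputs have any law with $\mathbb E(|x|/\sqrt d-1)^4\to0$. Truncations exist, and each satisfies*
$$I_n(f)=I_n(f^{\rm eq})+o(n).$$
*For every fixed $\delta>0$, $\epsilon_{\lceil(1+\delta)n\rceil}(f)\le\epsilon_n(f^{\rm eq})+o(1)$, and the same holds with $f$ and $f^{\rm eq}$ exchanged.*

### 3.2 The variational formula

Now let $x\sim\mathcal N(0,\Sigma)$, with $\operatorname{tr}\Sigma=d$, $\|\Sigma\|$ bounded, and spectral distribution converging to $\nu$. Fix integers $r\ge1$ and $m\ge2r$, and a constant $c_0>0$. Assume that, as $d\to\infty$,
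$$\frac n{kD}\to\alpha\in(0,\infty),\quad D=\binom dr,\qquad d^m\ll n\le d^{m+1-c_0}.\tag2$$
These conditions imply $n=o(k^2)$.

Let $\omega=(\omega_0,\dots,\omega_r)$ consist of independent standard Gaussian vectors in $\mathbb R^2$. A neuron of layer $\ell$ is represented by
$$\varphi_\ell(\omega)=\Big(\sum_{s=0}^r\sqrt{B_{\ell,s}}\,\omega_{s,2}\Big)\,\mathbb E_Z\sigma_\ell\Big(\sum_{s=0}^r\sqrt{K_{\ell-1,s}}\,\omega_{s,1}+\Big(\sum_{s>r}K_{\ell-1,s}\Big)^{1/2}Z\Big).$$
Give a Hermite basis element the *weight* $\sum_ss\cdot(\text{its degree in }\omega_s)$. Let $\varphi_\ell^>$ be the part of $\varphi_\ell$ of weight greater than $m$. For a $2\times2$ matrix $0\preceq Q\preceq I$, put
$$g_\ell(Q,z)=\mathbb E[\varphi_\ell^>(\omega)\varphi_\ell^>(\omega')\mid\omega_0=z].$$
Here $\omega'$ agrees with $\omega$ except that $\omega_r'=Q\omega_r+(I-Q^2)^{1/2}Z$.

Let $\Lambda$ be a product of $r$ independent draws from $\nu$, and set
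$$\iota(s)=\tfrac12\mathbb E\ln(1+s\Lambda),\qquad\Psi(q)=\sup_{s\ge0}\big\{\iota(s)-\tfrac12s(1-q)\big\}.$$
For $\Sigma=I$, this is $\Psi(q)=-\frac12(q+\ln(1-q))$. For a family $\mathbf Q=(Q_\ell(z))_{\ell\le L}$ of measurable functions with $0\preceq Q_\ell(z)\preceq I$, define
$$\epsilon(\mathbf Q)=\sum_{p>m}K_{L,p}-\sum_\ell\mathbb E_zg_\ell(Q_\ell(z),z),\qquad\mathcal R(\mathbf Q)=\sum_\ell\gamma_\ell\,\mathbb E_z\operatorname{tr}\Psi(Q_\ell(z)),$$
$$\mathcal I(\alpha)=\min_{\mathbf Q}\Big\{\frac\alpha2\ln\Big(1+\frac{\epsilon(\mathbf Q)}\Delta\Big)+\mathcal R(\mathbf Q)\Big\}.\tag3$$
The function $\mathcal I$ is concave, hence differentiable outside a countable set. Where it is differentiable, all minimizers have the same error $\epsilon^*(\alpha)$, given by $\mathcal I'(\alpha)=\frac12\ln(1+\epsilon^*/\Delta)$.

**Theorem 2.** *Under (2), $I_n(f)/(kD)\to\mathcal I(\alpha)$. If $\mathcal I$ is differentiable at $\alpha$, then $\epsilon_n(f)\to\epsilon^*(\alpha)$.*

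The first sum in $\epsilon(\mathbf Q)$ is the familiar plateau of kernel regression [17]. The second is the gain from feature learning, layer by layer.

The formula is low-dimensional. Let $w_\Delta(\tau)=\frac12(\Delta\tau-1-\ln\Delta\tau)$. Then
$$\tfrac12\ln(1+e/\Delta)=\min_{\tau>0}\{\tau e/2+w_\Delta(\tau)\},\quad\text{attained at }\tau=1/(\Delta+e).\tag4$$
For fixed $\tau$, (3) therefore splits into separate minimizations over $2\times2$ matrices. Only a scalar minimization over $\tau$ remains. This also shows that the minimum is attained.

## 4 Specialization, Layer by Layer

Take $r=1$ and $m=2$, so that $n\sim\alpha kd$ and $d\ll k\le d^{2-c_0}$. The ratio $k/d$ may diverge arbitrarily slowly. Theorem 2 thus also gives the limit of the quadratic regime of [1] when $d\to\infty$ first and $k/d\to\infty$ afterwards.

Let all $\gamma_\ell=1$, and let all layers share an odd non-linear activation with $b=\kappa'(0)\in(0,1)$. Write $\bar\kappa(t)=\kappa(t)-bt$. Only $q=Q_{11}$ and the scalar $z=\omega_{0,2}$ enter the error, and $\operatorname{tr}\Psi(Q)\ge\Psi(Q_{11})$. By (4), minimizers satisfy
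$$\begin{aligned}\epsilon^*&=1-b^L-\sum_\ell b^{L-\ell}\,\mathbb E\big[z^2\bar\kappa(b^{\ell-1}q_\ell(z))\big],\\ q_\ell(z)&\in\arg\max_q\Big\{\frac{\alpha z^2b^{L-\ell}\bar\kappa(b^{\ell-1}q)}{2(\Delta+\epsilon^*)}-\Psi(q)\Big\}.\end{aligned}\tag5$$
Here $1-b^L+\Delta$ is the residual error of [1].

**Corollary 3.** *In this setting, for almost every $z$:*

1. *$q_1(z)\ge\dots\ge q_L(z)$.*
2. *Each $q_\ell$ jumps from zero to a positive value at a finite threshold $|z|=z_\ell>0$, and $z_{\ell+1}\ge z_\ell/b$.*

*Moreover $\epsilon^*<1-b^L$ for every $\alpha>0$. As $\alpha\to\infty$, $\epsilon^*\to\sum_\ell b^{L-\ell}[\bar\kappa(1)-\bar\kappa(b^{\ell-1})]$, which is positive exactly when $L\ge2$.*

*Proof.* Passing from $\ell$ to $\ell+1$ multiplies the coefficient of $q^p$ in the gain by $b^{p-1}\le b^2$. This orders the maximizers and the thresholds. Near zero, $\Psi(q)\asymp q^2$ and $\bar\kappa(q)=O(q^3)$, so the transition is a jump. Since $z$ is unbounded, the total gain is positive. As $\alpha\to\infty$, every $q_\ell(z)$ with $z\neq0$ tends to 1. Finally, $1-b^L=\sum_\ell b^{L-\ell}\bar\kappa(1)$. ∎

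Every hidden layer thus lowers the error with only $O(kd)$ samples, although each deep layer has order $k^2$ weights.

## Conclusion

Below $k^2$ samples, the layers of a deep random network act in parallel. For Gaussian inputs the resulting problem can be solved exactly at each scale (2). Theorem 2 does not cover $n$ close to an integer power of $d$ (including fixed $k/d$), noiseless labels or classification. It makes no claim about efficient algorithms.

## Appendix A: Gaussian channels

For any prior with finite second moment, $A\mapsto I(\theta;A^{1/2}\theta+Z)$ is concave on PSD matrices, with gradient $\frac12\mathbb E\operatorname{Cov}(\theta\mid\text{observation})$ [18]. The *information density* is $i=\ln[p(\text{observation}\mid\theta)/p(\text{observation})]$. Its mean is the mutual information.

For $U\in\mathbb R^n$ and diagonal $\Omega\succeq\Delta I$, write $I_\Omega(U)=I(U;U+\Omega^{1/2}Z\mid X)$.

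**Lemma A.1.** *Let $V$ be coupled arbitrarily to $U$. If $\mathbb E|V|^2\le\delta^2n$ with $\delta\le1/2$, then $|I_\Omega(U+V)-I_\Omega(U)|\le C\delta n$. If $\mathbb E|V|^2=O(n)$ and $V$ lies in an $X$-measurable subspace of dimension $o(n)$, the difference is $o(n)$.*

*Proof.* Split the noise between $U$ and $V$, and reveal both noisy vectors. This gives
$$I_\Omega(U+V)\le I_{(1-\delta)\Omega}(U)+I_{\delta\Omega}(V)\le I_\Omega(U)-\tfrac n2\ln(1-\delta)+\tfrac q2\ln\Big(1+\frac{\mathbb E|V|^2}{q\delta\Delta}\Big),$$
where $q\le n$ is the dimension of the subspace. Apply the same bound with $-V$. ∎

Write $U\approx U'$ if their laws given $X$ are linked by finitely many perturbations that either have $\mathbb E|V|^2=o(n)$ or are of the second kind. This relation survives adding a conditionally independent vector to both sides.

**Lemma A.2.** *Suppose $\mathbb Ef(x)^4\le C$. After $n$ samples, the information gained from $n'$ further samples with noise variance $1/s\ge\Delta$ lies between $\frac{n's}2(\epsilon_{n+n'}-Cs)$ and $\frac{n's}2\epsilon_n$.*

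*Proof.* Each new sample contributes half the integral of its MMSE over signal strengths in $[0,s]$. At strength zero, that MMSE lies in $[\epsilon_{n+n'},\epsilon_n]$. Its derivative is minus the mean squared posterior variance [19], which is at least $-C$. ∎

**Lemma A.3.** *Let $T$ take at most $e^b$ values, with any joint law with $\theta$ and the data $\mathcal D$. Add the observation $Y'=A_T\theta+Z'$, with fresh noise. Compute the resulting increase of $i$ as though $A_T$ had been fixed in advance. For any estimator $\hat\theta(\mathcal D,T)$, its conditional mean given $\mathcal D$ is at most*
$$b+\tfrac12\mathbb E\big[|A_T(\theta-\hat\theta)|^2\mid\mathcal D\big].$$

*Proof.* The posterior given $\mathcal D$ dominates $\mathbb P(T\mid\mathcal D)$ times the posterior given $(\mathcal D,T)$. The first factor costs at most $b$. The second gives the conditional information carried by $Y'$, which concavity bounds by the stated quadratic term. ∎

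## Appendix B: The equivalent shallow network

### Existence of truncations

Let $\Xi(\theta)=\sum_\lambda\min(\theta,\lambda^2/\theta)$, summed over the eigenvalues of the integral operators of all $K_\ell$ and $B_\ell$. Each eigenvalue contributes at most $4\lambda$ to the sum of $\Xi$ over dyadic $\theta$. The interval $[n^{-1/2},\min(1,k/n)]$ contains a diverging number of dyadic points, so one of them has $\Xi\to0$.

Put $R=\lfloor\Xi/\theta\rfloor$. For each kernel, the squared eigenvalues beyond the first $R$ sum to at most $\Xi\theta$. Let $\tilde K_\ell$ be the top rank-$R$ part of $K_\ell$. Let $\tilde B_{\ell-1}$ be that of $\tilde B_\ell\kappa_\ell'(\tilde K_{\ell-1})$. The latter kernel is $\preceq B_{\ell-1}$, so its discarded part obeys the same bound.

It remains to split $\tilde B_\ell[\kappa_\ell'(K_{\ell-1})-\kappa_\ell'(\tilde K_{\ell-1})]$. The first $P$ terms of the power series have mean square at most $C_P\Xi\theta$. The rest is PSD, with diagonal tending uniformly to zero as $P\to\infty$. Let $P\to\infty$ slowly and take $\eta$ of order $C_P\Xi\theta$.

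### Removing one layer

Kernels now denote their matrices on $X$, and $\circ$ is the entrywise product. For PSD $A,A',B$ and symmetric $H$, we use the standard trace-norm inequalities
$$\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1,\quad\|H\|_1\le\sqrt{\operatorname{rank}H}\,\|H\|_F,\quad\|B\circ H\|_1\le\max_\mu B_{\mu\mu}\|H\|_1.\tag6$$

Rescale the features to unit norm after every layer, including the input, and let $C_\ell$ be their Gram matrix. By induction, using Lipschitz continuity and moment bounds for i.i.d. averages:

- the output changes by $o(1)$ in $L^2$;
- given $X$, each entry of $C_\ell-K_\ell$ is $O(k^{-1/2})$ in $L^4$.

Let $U_\ell$ have law $\mathcal N(0,\tilde B_\ell\circ C_\ell)$ given $C_\ell$. Then $f(X)\approx U_L$ and $U_0=0$. We claim that
$$U_\ell\approx f_\ell(X)+\zeta_\ell(X)+U_{\ell-1},\tag7$$
with summands independent given $X$.

Write $C,K,\tilde K$ for the matrices at level $\ell-1$, and $B=\tilde B_\ell$, $B'=\tilde B_{\ell-1}$, $E=C-K$. Undoing the last normalization gives $U_\ell\approx k_\ell^{-1/2}\sum_i\beta_i\circ\sigma(z_i)$. Given $C$, the $z_i\sim\mathcal N(0,C)$ and $\beta_i\sim\mathcal N(0,B)$ are independent.

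*Splitting the pre-activations.* Let $C^+$ be the best rank-$R$ approximation of $C$, and $C^-=C-C^+$. Then $\|C^-\|_F\le\|C-\tilde K\|_F$, and
$$\mathbb E\|C-\tilde K\|_F^2=O(n+n^2\eta+n^2/k).$$
By condition 1 and (6),
$$\mathbb E\|C^-\|_F^2=o(nk),\qquad\mathbb E\|C^+-\tilde K\|_1=o(n).\tag8$$
Write $z_i=(C^+)^{1/2}g_i+(C^-)^{1/2}b_i(1)$, with $g_i$ standard Gaussian and $b_i$ a Brownian motion. Consider the conditional mean of the sum given $C$ and all $(\beta_i,g_i)$. By (6) and (8), it is within mean square $o(n)$ of $f_\ell(X)$ built from $u_i=\tilde K^{1/2}g_i$.

*The remainder is Gaussian.* By the Clark–Ocone formula, the remainder is the endpoint of a martingale with covariance rate
$$A_t=C^-\circ\frac1{k_\ell}\sum_iv_i(t)v_i(t)^\top,\qquad v_i(t)=\beta_i\circ\mathbb E[\sigma'(z_i)\mid\mathcal F_t].$$
Represent it as $\int_0^1A_t^{1/2}d\tilde b_t$, and compare it with $\int_0^1\bar A_t^{1/2}d\tilde b_t$, where $\bar A_t=\mathbb E[A_t\mid X,C]$. The $v_i$ are conditionally i.i.d., and their entries have bounded fourth moments. By (6), the mean squared distance is at most
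$$\int_0^1\mathbb E\|A_t-\bar A_t\|_1dt=O\big(\sqrt{n/k}\;\mathbb E\|C^-\|_F\big)=o(n).$$
Given $(X,C)$, the second integral is Gaussian, independent of the $(\beta_i,g_i)$, with covariance $B\circ(\kappa(C)-\kappa(C^+))$.

*Identifying the covariance.* Add an independent Gaussian vector of covariance $B'\circ\tilde K$, which has rank at most $R^2=o(n)$. The total covariance then differs from $\Gamma_\ell+B'\circ C$ by
$$B\circ[\kappa(C)-\kappa(K)-\kappa'(K)\circ E]+(S_\ell+S_\ell')\circ E-B\circ[\kappa(C^+)-\kappa(\tilde K)].$$
For $\ell=1$, $E=0$ and only the last term is present. Each term has expected trace norm $o(n)$:

- In the first, a fixed polynomial part of $\kappa$ contributes $O(n^{3/2}/k)$ by Taylor's formula. The tail contributes $n$ times an arbitrarily small constant, by (6) and $\kappa'(1)<\infty$.
- In the second, $S_\ell$ contributes $O(\sqrt{n(n+n^2\eta)/k})$, and $S_\ell'$ at most $2\operatorname{tr}S_\ell'$.
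- The third is $O(\|C^+-\tilde K\|_1)$, by telescoping each power.

The first inequality of (6) now gives (7). Iterating yields
$$f(X)\approx f^{\rm eq}(X).\tag9$$
This holds with the same truncation for any sample size comparable to $n$. Lemmas A.1 and A.2, with $s\to0$ last, prove Theorem 1. ∎

## Appendix C: Reduction to a polynomial target

Assume (2). The cosine satisfies $\mathbb Et^{2s}=O(d^{-s})$. Cutting all the series after degree $r$ is therefore a truncation, with $R=O(d^r)$ and $\eta=O(d^{-r-1})$.

**The Gaussian part.** The series $\sum_\ell\Gamma_\ell$ has nonnegative coefficients. Its part of degree at most $m$ has rank $O(d^m)=o(n)$. The rest has a matrix within expected trace norm $O(n^{3/2}d^{-(m+1)/2})=o(n)$ of $\epsilon_0I$. Since $\tilde B_\ell\tilde K_\ell$ has degree at most $2r\le m$,
$$\epsilon_0=\sum_{p>m}[t^p]\Big(K_L-\sum_\ell\tilde B_\ell\kappa_\ell(\tilde K_{\ell-1})\Big).$$
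So $\sum_\ell\zeta_\ell$ acts as independent noise of variance $\epsilon_0$. Mehler's formula, with correlation $t^s$ on $\omega_s$, gives
$$\epsilon(\mathbf Q)=\epsilon_0+e(\mathbf Q),\qquad e(\mathbf Q)=\sum_\ell\mathbb E[g_\ell(I,z)-g_\ell(Q_\ell(z),z)].$$

**The neurons.** Each neuron in (1) is $k_\ell^{-1/2}\varphi_\ell(\omega(x))$, where the components of $\omega_s(x)$ are independent Gaussian processes with kernel $t^s$. All approximations below are odd in the second components. The errors of different neurons are therefore uncorrelated, and it suffices to control one neuron in $L^2$.

We may assume each $\varphi_\ell$ has a finite Hermite expansion. Indeed, the information is continuous under this approximation by Lemma A.1, and $e(\mathbf Q)$ is continuous uniformly in $\mathbf Q$. Terms of weight at most $m$ lie in a function space of dimension $O(d^m)$, so we discard them.

Diagonalize $\Sigma$. For $A\subset[d]$, let $\lambda_A$ be the product of the eigenvalues in $A$, and $\chi_A$ the product of the standardized coordinates. Represent each process as $\langle g,x^{\otimes s}\rangle/|x|^s$. Replacing $|x|$ by $\sqrt d$ and dropping repeated indices turns it, up to $o(1)$ in every $L^q$, into
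$$\sum_{|A|=s}(s!\lambda_A/d^s)^{1/2}g_A\chi_A(x).$$

For each $s\ge1$, partition the sets $A$ into $M=\lceil\ln d\rceil$ *colors*, each of variance $(1+o(1))/M$. Use the same colors for all processes. Call the partial sum over one color a *block*.

Given $x$, the blocks are independent Gaussians whose variances concentrate at $1/M$. The Hermite polynomial $\mathrm{He}_j$ of their sum therefore equals, up to $o(1)$ in $L^2$, the sum of their products over ordered $j$-tuples of distinct colors. Replace these products by Wick products $\diamond$ in $x$. This affects only tuples of intersecting sets $A$, whose total variance is $d^{-1+o(1)}$.

We obtain a polynomial $F=\sum_{i\le N}F_i$, where $N=\sum_\ell k_\ell$. Each $F_i$ is a combination of *monomials*, meaning Wick products of distinct blocks of neuron $i$. Their degrees are bounded and exceed $m$.

**Known variables.** Call $\omega_0$ and all blocks of degree below $r$ *known*. They comprise $O(kd^{r-1})=o(n)$ Gaussian coordinates. Conditioning on them changes the information by $o(n)$. To see this, reveal a $(1-\delta)$-correlated copy, at cost $o(n)$ for fixed $\delta$. Given this copy and the other parameters, the labels carry at most $C\delta n$ further information about them, since $F$ has bounded degree.

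Condition on the known variables and subtract the monomials made only of known blocks. The unknowns form a matrix $G\in\mathbb R^{2N\times D}$, with two rows $G_i$ per neuron. Its entries are independent Gaussians of variances $\Lambda_A/D$. The $\Lambda_A$ are bounded, and their empirical law tends to that of $\Lambda$.

Expand $k_\ell^{-1/2}\varphi_\ell^>$ for neuron $i$ in normalized Hermite tensors. Let $c_{i,\mathbf j,p}\in(\mathbb R^2)^{\otimes p}$ be its symmetric coefficient of multi-index $\mathbf j$ in $(\omega_1,\dots,\omega_{r-1})$ and degree $p$ in $\omega_r$. Put
$$g_i(Q)=\sum_{\mathbf j,\ p\ge1}\langle c_{i,\mathbf j,p},Q^{\otimes p}c_{i,\mathbf j,p}\rangle .$$
Since $m\ge2r$, terms with $\mathbf j=0$ have $p\ge3$.

## Appendix D: Overlaps between two networks

Norms and inner products of functions are in $L^2$ of the input law. We write $F,F'$ for the polynomials with unknowns $G,G'$ and the same known variables.

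**Lemma D.1.** *With probability $1-o(1)$ over the known variables, there is a set $\mathcal T$ of conditional probability $1-o(1)$ such that, uniformly over $G,G'\in\mathcal T$:*

*(a) $|F|^2=v+o(1)$, where $v=\lim\sum_ig_i(I)$. Every Wiener chaos component of $F$ has fourth cumulant $o(1)$.*

*(b) The Gram matrix of any $O(d^{1/3})$ rows of $G$ is $I+o(1)$ in operator norm.*

*(c) Fix $\delta>0$. Let $Q_{ij}=G_iG_j'^\top$, let $\mathcal E=\{(i,j):i=j\text{ or }\|Q_{ij}\|>\delta\}$, and put*
$$P_i=\Big(\sum_{j:(i,j)\in\mathcal E}Q_{ij}Q_{ij}^\top\Big)^{1/2},\qquad P_j'=\Big(\sum_{i:(i,j)\in\mathcal E}Q_{ij}^\top Q_{ij}\Big)^{1/2}.$$
*Then*
$$\langle F,F'\rangle\le\tfrac12\sum_i[g_i(P_i)+g_i(P_i')]+C\delta+o(1).$$

By (b), $\mathcal E$ has $O(\delta^{-2})$ entries in each row and column, and $P_i\preceq(1+o(1))I$.

*Proof.* Given $x$, a chaos component $H$ of $F$ is a sum of independent centered terms of size $k^{-1/2}$. Its conditional variance converges in $L^2$ to a constant $v_H$. Hence $\mathbb E|H|^2\to v_H$ and $\mathbb EH(x)^4\to3v_H^2$. Every element of a chaos satisfies $\mathbb E_xH^4\ge3|H|^4$ [20]. Both claims in (a) follow.

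Write $\lesssim$ for inequality up to powers of $\ln d$. There are $\lesssim1$ types of monomial. A monomial of degree $P$ is centered, with covariance $\preceq Cd^{-P}I$, because it is a bounded linear image of a tensor product of independent blocks. Hypercontractivity and standard Gaussian-matrix and matrix Chernoff bounds give, with high probability:

- (T1) Blocks have squared norm $(1+o(1))/M$. Every nontrivial flattening of a block's tensor has operator norm $\lesssim d^{-1/2}$.
- (T2) Distinct blocks, and monomials of distinct neurons, have inner products $\lesssim d^{-1/2}$.
- (T3) For each type $\rho$ of degree $P\ge1$, $\|\sum_i\rho_i\rho_i^\top\|\lesssim1+kd^{-P}$.

Also, coefficients are $\lesssim k^{-1/2}$ and $\sum|c_{i,\mathbf j,p}|^2\le C$. Properties (T1) and (T2) give (b). They also give Bessel's inequality on any $O(d^{1/3})$ neurons, with constant $O(1)$ for monomials and $O(1/M)$ for blocks.

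*One pair.* An inner product of Wick products is a sum over pairings of tensor indices. If a pairing splits some block between two opposite blocks, (T1) bounds it by $\lesssim d^{-1/2}$. Thus
$$\langle\pi_i,\pi_j'\rangle=\sum_{\text{matchings of blocks}}\ \prod\langle\text{block},\text{block}'\rangle+O(d^{-1/2+o(1)}).\tag{10}$$
If $i\neq j$ and either monomial contains a known block, (T2) makes the whole expression $\lesssim d^{-1/2}$.

Let $Q_{ij}^{(a)}$ be the contribution of color $a$ to $Q_{ij}$, and put $\theta=d^{-1/20}$. Call $(i,j)$ *near* if $i=j$ or some $\|Q_{ij}^{(a)}\|>\theta$. Each row and column contains $\lesssim\theta^{-2}$ near pairs.

*Far pairs.* Fix types $\pi,\pi'$ of a common degree $P>m$, and let $a_i/\sqrt k$ be the coefficient of $\pi_i$. We show that the sum of $a_i\langle\pi_i,\pi_j'\rangle$ over far $i$ is polynomially small in absolute value, on average over $j$. Note that $kDd^{-P}=O(d^{-c_0})$.

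Suppose first that $\pi'$ has exactly one unknown block. Write $\pi_j'=L_j\xi_j'$, where the linear map $L_j$ is known. The sum over all $i\neq j$ is at most $|\sum_{i\ne j}a_iL_j^*\pi_i|$. This does not depend on $G'$, and its second moment is $\lesssim kDd^{-P}$. Markov's inequality controls its average over $j$. Removing the near pairs costs $\lesssim\theta^{-2}d^{-1/2}$. The case where $\pi$ has exactly one unknown block is symmetric.

Otherwise, write $\pi_i=\xi_i\diamond\tilde\xi_i\diamond\rho_i$, with $\xi_i,\tilde\xi_i$ unknown blocks and $\deg\rho_i=P-2r\ge1$. Fix $h$ of degree $P$ with $|h|\le C$. The bilinear form $(\xi_i,\tilde\xi_i)\mapsto\langle\pi_i,h\rangle$ has matrix $L_h\rho_i$, where $L_h$ is linear with Hilbert–Schmidt norm $O(1)$.

By Bessel's inequality, the set $J(h)=\{i:\|L_h\rho_i\|_F>\theta^3\}$ has $O(\theta^{-6})$ elements, and $\theta^{-6}=d^{3/10}$. By (T3), $\sum_i\|L_h\rho_i\|_F^2\lesssim1+kd^{2r-P}$. Condition on the known variables and all $\rho_i$. The Hanson–Wright inequality gives, outside probability $e^{-D\ln^2d}$,
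$$\Big|\sum_{i\notin J(h)}a_i\langle\pi_i,h\rangle\Big|\lesssim\sqrt{D^{-1}+kd^{r-P}}+\theta^3.$$
Take a union bound over $j$ and over a polynomially fine net of the unknown blocks of $\pi_j'$. The net has $e^{O(D\ln d)}$ points, so the estimate holds for every $\pi_j'$, with $J$ taken at its net point.

Near indices outside $J$ contribute $\lesssim\theta^{-2}\theta^3=\theta$. For far indices inside $J$, use (10). Its errors total $\lesssim d^{-1/5}$. Each remaining matching has at least three factors, all between unknown blocks. Bound one factor by $\theta$, and two others by Cauchy–Schwarz and Bessel. Their total is $\lesssim\theta$. This handles all far pairs.

*Near pairs.* Apply (10) and sum over colors. Allowing repeated colors changes $Q_{ij}^{\otimes p}$ by $O(\sum_a\|Q_{ij}^{(a)}\|^2)$. These errors sum to $O(1/M)$ in each row and column, by Bessel. Dropping the pairs outside $\mathcal E$ costs $O(\delta)$, because they have $p\ge3$. Hence
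$$\langle F,F'\rangle=\sum_{(i,j)\in\mathcal E}\sum_{\mathbf j,p}\mathbf 1\{i=j\text{ or }\mathbf j=0\}\,\langle c_{i,\mathbf j,p},Q_{ij}^{\otimes p}c_{j,\mathbf j,p}\rangle+O(\delta)+o(1).$$

*A matrix Schur test.* Regularize $P_i,P_j'$ if they are singular. For $(i,j)\in\mathcal E$ and complex $z$, put $N_{ij}(z)=P_i^{-z}Q_{ij}P_j'^{-(1-z)}$, and set the other blocks to zero. Then
$$\sum_jN_{ij}N_{ij}^*\preceq I\ \text{ on }\operatorname{Re}z=1,\qquad\sum_iN_{ij}^*N_{ij}\preceq I\ \text{ on }\operatorname{Re}z=0.$$
The three-lines theorem gives $\|N_{ij}(\frac12)\|\le1$, which handles the terms with $\mathbf j\ne0$.

For $\mathbf j=0$, consider the block matrix with entries
$$N_{ij}(z)\otimes N_{ij}(1-z)\otimes N_{ij}(\tfrac12)^{\otimes(p-2)}.$$
On each boundary line, Cauchy–Schwarz and the two inequalities above bound its norm by 1. The same bound therefore holds at $z=\frac12$. Apply it to the vectors $(P_i^{1/2})^{\otimes p}c_{i,0,p}$ and $(P_j'^{1/2})^{\otimes p}c_{j,0,p}$, and use $ab\le(a^2+b^2)/2$. This proves (c). ∎

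## Appendix E: Observation in white noise

Consider the channels
$$Y=\sqrt{\tau n}\,F+Z,\qquad Y'=\sqrt D\,S^{1/2}G+Z'.$$
The first takes values in the finite-dimensional space of polynomials containing $F$. In the second, $S$ is a $2N\times2N$ PSD matrix. Let $J(\tau,S)$ be their joint information given the known variables, and $J(\tau)=J(\tau,0)$. The function $J$ is jointly concave. For the Gaussian prior and bounded $S$, $J(0,S)=D\operatorname{tr}\iota(S)+o(n)$. Define
$$j(\tau)=\min_{\mathbf Q}\{\tau e(\mathbf Q)/2+\mathcal R(\mathbf Q)/\alpha\}.$$

We use two facts about $\Psi$. First, the optimal $s=s(q)$ solves $q=\mathbb E[s\Lambda^2/(1+s\Lambda)]$. The right side is concave in $s$, so $\Psi'(q)/q=s(q)/(2q)$ increases. Second, as a consequence, $u\mapsto\Psi(\sqrt u)$ is increasing and convex.

**Proposition E.1.** *For the Gaussian prior, $\limsup J(\tau)/n\le j(\tau)$. Conversely, fix typical known variables. Let $\mu$ be any prior supported on $\mathcal T$ whose relative entropy from the Gaussian prior is $o(n)$. Then $\liminf J_\mu(\tau)/n\ge j(\tau)$.*

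### Upper bound

Take $\mathbf Q$ bounded away from $I$, and let $S$ be block diagonal with blocks $s(Q_\ell(z_i))$, where $z_i$ is the value of $\omega_0$ for neuron $i$. Given $Y'$ alone, the neurons are independent. The overlap of two posterior copies of neuron $i$ tends to $Q_\ell(z_i)$. By (10), the MMSE of $F$ tends to $e(\mathbf Q)$. The tangent inequality at $(0,S)$ gives
$$J(\tau)\le J(0,S)-\langle S,\nabla_SJ(0,S)\rangle+\tfrac{\tau n}2e(\mathbf Q)+o(n)=\tfrac n\alpha\mathcal R(\mathbf Q)+\tfrac{\tau n}2e(\mathbf Q)+o(n).$$
General $\mathbf Q$ follow by considering $(1-\delta)\mathbf Q$.

### Lower bound

Pass to a subsequence along which $J_\mu/n$ converges to a concave function $\bar\jmath$. It suffices to treat a point $\tau>0$ where $\bar\jmath$ is differentiable. Then
$$\bar\jmath'(\tau)=\tfrac12\lim\big(v-\mathbb E|\mathbb E[F\mid Y]|^2\big).\tag{11}$$

**Step 1: a tangent inequality for data-dependent directions.** Let $T$ take $e^{o(n)}$ values, with any joint law with $(G,Y)$. Let $S=S(T)$ be PSD with bounded operator norm, and let $\hat G$ be a function of $(Y,T)$. We claim
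$$\bar\jmath(\tau)-\tau\bar\jmath'(\tau)\ge\limsup\frac Dn\,\mathbb E\Big[\operatorname{tr}\iota(S)-\tfrac12\langle S,(G-\hat G)(G-\hat G)^\top\rangle\Big].\tag{12}$$

Fix $\varepsilon\in(0,1)$ and set $\Phi(S)=i(\tau,\varepsilon S)-\varepsilon D\operatorname{tr}\iota(S)$. Given $G$, this is $O(\sqrt n)$-Lipschitz in the noise. By Gaussian concentration, it differs from $\mathbb E[\Phi(S)\mid G]$ by $o(n)$ in expectation, uniformly over the $e^{o(n)}$ possible matrices. Let $S_0=S_0(G)$ minimize that conditional mean. Then
$$\mathbb E\Phi(S_0)\le\mathbb E\Phi(S(T))+o(n).$$

The matrix $S_0$ is independent of the noise. By Gibbs' inequality, $\mathbb Ei(\tau,\varepsilon S_0)$ is at least the information conditional on $S_0$. By joint concavity, that is at least
$$(1-\varepsilon)J_\mu\big(\tfrac\tau{1-\varepsilon}\,\big|\,S_0\big)+\varepsilon J_\mu(0,S_0\mid S_0).$$
Removing the conditioning in the first term costs $o(n)$.

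For the second term, the law of $G$ given $S_0$ has average relative entropy $o(n)$ from the Gaussian prior. Talagrand's transport inequality ($W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian) couples the two within mean square $o(N)$. By Lemma A.1, $J_\mu(0,S_0\mid S_0)=D\,\mathbb E\operatorname{tr}\iota(S_0)+o(n)$. Thus $\mathbb E\Phi(S_0)\ge(1-\varepsilon)J_\mu(\tau/(1-\varepsilon))-o(n)$.

Lemma A.3 bounds $\mathbb E\Phi(S(T))$ by $J_\mu(\tau)+o(n)$ minus $\varepsilon D$ times the expectation in (12). Divide by $\varepsilon n$, take the limit, and let $\varepsilon\to0$. This proves (12).

**Step 2: pinning.** Put $b=N\ln^2N=o(n)$. Consider the supremum of $\mathbb E|\mathbb E[G\mid Y,T]|^2/N$ over all $T$ with at most $e^{hb}$ values. It is bounded and nondecreasing in the integer $h$. So for some $h=o(n/b)$, it increases by only $o(1)$ from $h$ to $h+1$. Choose $T$ nearly optimal for this $h$.

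Let $\hat G=\mathbb E[G\mid Y,T]$, and let $G'$ be a conditionally independent copy of $G$ given $(Y,T)$. Form $Q$ and $\mathcal E$ as in Lemma D.1. Let $T'$ consist of $T$, $\mathcal E$, and the entries of $Q$ on $\mathcal E$ rounded to precision $1/N$. The added information takes at most $e^b$ values.

Generate $G'$ from $(Y,T)$ and independent randomness $U$. For each value of $U$, the variable $T'$ competes in the supremum for $h+1$. Hence
$$\mathbb E\big|\mathbb E[G\mid Y,T',U]-\hat G\big|^2=o(N).$$
For any $T'$-measurable $A$ of bounded operator norm, both $\langle G-\hat G,AG'\rangle$ and $\langle G-\hat G,A\hat G\rangle$ therefore have mean $o(N)$. By symmetry, so does $\langle G'-\hat G,A\hat G\rangle$.

Put $W=\mathbb E[\hat G\hat G^\top\mid T']$. By duality, up to $o(N)$ in expected trace norm,
$$\mathbb E[GG'^\top\mid T']=W,\qquad\mathbb E[(G-\hat G)(G-\hat G)^\top\mid T']=I-W.\tag{13}$$
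The second relation also uses $\mathbb E[GG^\top\mid T']=I$ to the same accuracy, which follows from the transport inequality as in Step 1.

**Step 3: one matrix per neuron.** Define $\hat W=(1-\delta)\min(W,1)$ spectrally. By (13), it is within $o(N)$ of $(1-\delta)W$ in expected trace norm. Test (13) against sign matrices supported on $\mathcal E$, which have bounded operator norm. This gives
$$\mathbb E\sum_{(i,j)\in\mathcal E}\|\hat W_{ij}-(1-\delta)Q_{ij}\|=o(N).$$

Apply (12) with $T'$ and $S=s(\hat W)$. Since $W\succeq\hat W$, the expectation there is at least $\mathbb E\operatorname{tr}\Psi(\hat W)-o(N)$. Convexity of $\Psi(\sqrt{\cdot})$, applied to the diagonal blocks of $\hat W^2$, and then monotonicity, give
$$\mathbb E\operatorname{tr}\Psi(\hat W)\ge\sum_i\mathbb E\operatorname{tr}\Psi\big(((\hat W^2)_{ii})^{1/2}\big)\ge\sum_i\mathbb E\operatorname{tr}\Psi((1-\delta)P_i)-o(N).$$
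On the other hand, Lemma D.1(c) and exchangeability of $(G,G')$ give
$$\mathbb E|\mathbb E[F\mid Y]|^2\le\mathbb E\langle F,F'\rangle\le\sum_i\mathbb Eg_i((1-\delta)P_i)+C\delta+o(1).$$
Combining these with (11) and (12),
$$\bar\jmath(\tau)\ge\liminf\sum_i\min_{0\preceq Q\preceq I}\Big\{\frac\tau2[g_i(I)-g_i(Q)]+\frac Dn\operatorname{tr}\Psi(Q)\Big\}-C\tau\delta.$$
By the law of large numbers for the $z_i$, the sum tends to $j(\tau)$. Let $\delta\to0$. ∎

## Appendix F: From white noise to samples

Put $\Delta'=\Delta+\epsilon_0$. By (9) and Appendix C, up to $o(n)$ and the arbitrarily small error of the Hermite approximation,
$$I_n(f)=\tfrac n2\ln(\Delta'/\Delta)+I(F;\ n\text{ samples with noise }\Delta'\mid X,\text{known variables}).$$

### Upper bound

Allow $O(n)$ samples with individual noise variances $\Delta_\mu'\ge\Delta$. By the Gaussian entropy bound and (4), a sample carries at most $w_{\Delta_\mu'}(s_\mu)+\frac{s_\mu}2\mathrm{mmse}(\tau)$, for any $s_\mu>0$. Here $\mathrm{mmse}(\tau)$ is the error on $F$ given the earlier samples and white noise of strength $\tau$. Raising $\tau$ by $s_\mu/n$ instead gains at least $\frac{s_\mu}2\mathrm{mmse}(\tau+s_\mu/n)$.

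Exchange the samples one by one for white noise, and average the initial strength over $[0,\varepsilon]$. Each difference of MMSEs averages to $O(1/(\varepsilon n))$. The information is therefore at most
$$J\Big(\varepsilon+\sum_\mu s_\mu/n\Big)+\sum_\mu w_{\Delta_\mu'}(s_\mu)+O(1/\varepsilon).$$
Take $s_\mu=1/(\Delta_\mu'+e(\mathbf Q))$ and apply Proposition E.1. For the original network with noise variances $\Delta_\mu\ge\Delta$, this gives, for every $\mathbf Q$,
$$I(f;y\mid X)\le kD\,\mathcal R(\mathbf Q)+\tfrac12\sum_\mu\ln\big(1+\epsilon(\mathbf Q)/\Delta_\mu\big)+o(n).\tag{14}$$

### Lower bound

Fix typical known variables and condition the prior on $\mathcal T$. This raises the information by at most a factor $1+o(1)$. Let $i(\lambda,\tau)$ be the information density with $\lfloor\lambda n\rfloor$ samples and white noise of strength $\tau$, for $\lambda\in[0,1]$.

**Concentration.** By Jensen's inequality, the increment from one sample lies between $-Z^2/2$ and the posterior mean of $(y-F'(x))^2/(2\Delta')$. It is thus bounded in $L^2$, uniformly in $G$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}(i\mid G)=O(n)$.

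The functions $\mathbb E[i\mid G]/n$ are uniformly Lipschitz, up to $O(1/n)$. In $\tau$, this follows from Gaussian integration by parts. So we can partition $\mathcal T$ into $e^{o(n)}$ cells, on each of which these functions vary by $o(1)$ on compact sets. Some cell has mass $e^{-o(n)}$, and mean of $i(1,0)$ at most the overall mean plus $o(n)$.

Let $\mu$ be the prior conditioned on that cell. Its information density satisfies $i_\mu\ge i-o(n)$ pointwise, and $\mathbb E_\mu i_\mu\le\mathbb E_\mu i$. Along a subsequence, $i_\mu/n$ therefore converges in $L^1$ to a deterministic Lipschitz function $u(\lambda,\tau)$, concave in $\tau$. By Proposition E.1, $u(0,\cdot)\ge j$. It suffices to bound $u(1,0)$ from below.

**Overlaps.** Suppose $e=2\partial_\tau u(\lambda,\tau)$ exists, with $\tau>0$. Then the MMSE tends to $e$. Let $\hat F$ be the posterior mean, and $F'$ a posterior sample generated from independent randomness $U$.

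Apply Lemma A.3 to a small increase of $\tau$, and use the concentration of $i_\mu$. For every binary $T$ and every event $A$ determined by the data $\mathcal D$,
$$\liminf\mathbb E\big[(|F-\mathbb E[F\mid\mathcal D,U,T]|^2-e)\mathbf 1_A\big]\ge0.$$
With $T$ constant, this shows $v-|\hat F|^2\to e$ in probability. With $A$ the whole space, it shows that $T$ cannot move the posterior mean by more than $o(1)$ in mean square. Take $T$ to be the sign of $\langle F-\hat F,F'\rangle$, and then that of $\langle F-\hat F,\hat F\rangle$. Both inner products tend to zero in $L^1$. Hence $\langle F,F'\rangle\to v-e$ in probability.

**One more sample.** We use the fourth-moment theorems of Nualart–Peccati and Peccati–Tudor [20]. They state that a vector of elements of fixed Wiener chaoses, with convergent covariances and vanishing fourth cumulants, converges to a Gaussian vector.

By Lemma D.1(a), any finite number of posterior samples, evaluated at a fresh $x$, thus converge jointly to $\sqrt{v-e}\,Z_0+\sqrt e\,Z_a$. The predictive density at the new label is bounded. Its moments converge to those of this Gaussian model, and its logarithm is bounded in $L^2$. The information carried by one more sample therefore tends to $\frac12\ln(1+e/\Delta')$. Information is concave in the number of i.i.d. samples, so
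$$u(\lambda',\tau)\le u(\lambda,\tau)-\tfrac12(\lambda-\lambda')\ln(1+e/\Delta')\qquad(\lambda'<\lambda).\tag{15}$$

**Comparison.** Write $w=w_{\Delta'}$ and fix $\varepsilon>0$. On $[0,1]\times(0,\infty)$, minimize
$$u(\lambda,\tau)+(1+\varepsilon-\lambda)\,w\Big(\frac\tau{1+\varepsilon-\lambda}\Big)+\varepsilon\lambda.$$
The minimum is attained, since $w$ diverges at both ends. At a minimizer, the concave function $u(\lambda,\cdot)$ is touched from below by a smooth function, so it is differentiable there. With $s=\tau/(1+\varepsilon-\lambda)$, we get $e=-2w'(s)$, that is, $s=1/(\Delta'+e)$.

Suppose $\lambda>0$, and decrease $\lambda$. The middle term grows at rate $w(s)-sw'(s)=\frac12\ln(1+e/\Delta')$. By (15), the first term falls at least as fast. The last term falls strictly, which contradicts minimality. So the minimum is at $\lambda=0$. Comparing with the point $(1,\varepsilon/\Delta')$ and using (4),
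$$u(1,\varepsilon/\Delta')+\varepsilon\ge\inf_\tau\Big\{j(\tau)+(1+\varepsilon)w\Big(\frac\tau{1+\varepsilon}\Big)\Big\}\ge\min_{\mathbf Q}\Big\{\frac{\mathcal R(\mathbf Q)}\alpha+\frac12\ln\Big(1+\frac{e(\mathbf Q)}{\Delta'}\Big)\Big\}.$$
Let $\varepsilon\to0$ and add $\frac12\ln(\Delta'/\Delta)$. Together with (14), this proves $I_n(f)/(kD)\to\mathcal I(\alpha)$.

### The test error

Let $\mathcal I$ be differentiable at $\alpha$. By concavity in $n$, $I_{n+1}-I_n\to\mathcal I'(\alpha)$. The Gaussian entropy bound gives $I_{n+1}-I_n\le\frac12\ln(1+\epsilon_n/\Delta)$. Hence $\liminf\epsilon_n\ge\epsilon^*(\alpha)$.

For the reverse inequality, take a differentiability point $\alpha'<\alpha$ and put $n'=\lfloor\alpha'kD\rfloor$. Give the last $n-n'$ samples noise variance $1/s$. Apply (14) with a minimizer at $\alpha'$. These samples then add at most $\frac{(n-n')s}2\epsilon^*(\alpha')+o(n)$ to $I_{n'}$. Lemma A.2 yields
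$$\limsup\epsilon_n\le\epsilon^*(\alpha')+Cs.$$
Let $s\to0$ and $\alpha'\uparrow\alpha$. This completes the proof of Theorem 2. ∎
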